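\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\E{\mathbb E}\def\dbR{\mathbb R}\def\dbC{\mathbb C}\def\dbK{\mathbb K}\def\dbM{\mathbb M}
\def\cF{\mathcal F}\def\cU{\mathcal U}\def\cN{\mathcal N}\def\cL{\mathcal L}
\def\cM{\mathcal M}\def\cW{\mathcal W}\def\cT{\mathcal T}
\def\bX{\mathbf X}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}\def\bU{\mathbf U}
\def\h{\widehat}\def\lan{\langle}\def\ran{\rangle}
\def\bmo{\mathrm{bmo}}\def\ess{\sigma_{\rm ess}}
\newcommand{\ip}[2]{[\![#1,#2]\!]}
\DeclareMathOperator{\sgn}{sgn}\DeclareMathOperator{\Arg}{Arg}

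\begin{document}

\title{\bf Stochastic Linear-Quadratic Problems with Random Coefficients beyond Convexity:\\
Fredholm Property, Riccati Equation, and Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study a stochastic linear-quadratic problem on a finite horizon whose coefficients are bounded and adapted to a one-dimensional Brownian motion. No convexity or sign condition is imposed. We prove that the Hessian of the cost is a Fredholm operator if and only if the stochastic Riccati equation has a stabilizing solution, once it is written as an equation for $(P+iI)^{-1}$ so that $P$ may pass through infinity. A linear matrix inequality gives a third equivalent condition. The stabilizing solution is unique and yields a closed-loop representation of all solutions of the optimality system. Each gap in the essential spectrum of the Hessian contains at most $n$ eigenvalues, where $n$ is the state dimension, and they are counted by a difference of pathwise Maslov indices. When the diffusion is not controlled, every component of the spectrum meets the spectrum of the control weight, and a generic control weight gives no eigenvalues. By symmetrization we obtain a necessary and sufficient condition for the $L^2$ well-posedness of an arbitrary linear forward-backward SDE with coefficients of the same kind.

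\medskip
\noindent{\bf Keywords.} stochastic Riccati equation, random coefficient, Fredholm operator, forward-backward stochastic differential equation, closed-loop representation, Maslov index.

\medskip
\noindent{\bf AMS subject classifications.} 49N10, 93E20, 60H10, 47A53, 53D12.

\section{Introduction}

Fix $T>0$ and a one-dimensional standard Brownian motion $W$ on a complete probability space, and let $\{\cF_t\}$ be its augmented natural filtration. All processes below are progressively measurable. For a stopping time $\tau\le T$, let $\cU[\tau,T]$ be the Hilbert space of square-integrable $\dbR^m$-valued processes on $[\tau,T]$, with inner product $\ip uv=\E\int_\tau^T\lan u,v\ran ds$. Given $u\in\cU[\tau,T]$ and $\xi\in L^2_{\cF_\tau}(\Omega;\dbR^n)$, consider the state equation
\begin{equation}\label{state}
dX=(AX+Bu)ds+(CX+Du)dW,\qquad X(\tau)=\xi,
\end{equation}
and the cost functional
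$$J(\tau,\xi;u)=\E\Big[\lan GX(T),X(T)\ran+\int_\tau^T\big(\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran\big)ds\Big].$$
The following two assumptions are in force everywhere.
\begin{itemize}[leftmargin=1.2cm]
\item[\bf(A1)] The matrix-valued processes $A,B,C,D$ are bounded.
\item[\bf(A2)] The processes $Q,S,R$ and the $\cF_T$-measurable matrix $G$ are bounded, and $Q,R,G$ are symmetric.
\end{itemize}
We do not ask that $J$ be bounded below, so the problem is one of stationarity.

\medskip
{\bf Problem (S).} For a given pair $(\tau,\xi)$, find the stationary points of $u\mapsto J(\tau,\xi;u)$.
\medskip

Minimizers and open-loop saddle points are particular stationary points. With the adjoint equation
\begin{equation}\label{adjoint}
dY=-(A^\top Y+C^\top Z+QX+S^\top u)ds+ZdW,\qquad Y(T)=GX(T),
\end{equation}
a control is stationary exactly when the {\it residual}
\begin{equation}\label{rho}
\rho=B^\top Y+D^\top Z+SX+Ru
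\end{equation}
vanishes. Equations \eqref{state}, \eqref{adjoint} and $\rho=0$ form the {\it optimality system}, a coupled forward-backward stochastic differential equation (FBSDE, for short). For $\xi=0$, the map $\cN_\tau:u\mapsto\rho$ is bounded and self-adjoint, and $J(\tau,0;u)=\ip{\cN_\tau u}u$. We call $\cN=\cN_0$ the {\it Hessian}; it acts on $\cU=\cU[0,T]$. It is invertible when the system with $\rho=h$ can be solved for every $h\in\cU$. It is {\it Fredholm} when this can be done for every $h$ in a subspace of finite codimension.

The attempt to decouple the optimality system by $Y=PX$ leads to the {\it stochastic Riccati equation} (SRE, for short)
\begin{equation}\label{SRE}
\left\{\begin{aligned}
dP&=-\big[PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q-S_P^\top R_P^{-1}S_P\big]ds+\Lambda dW,\\
P(T)&=G,
\end{aligned}\right.
\end{equation}
and to the feedback $u=\Theta X$, where
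$$R_P=R+D^\top PD,\qquad S_P=B^\top P+D^\top PC+D^\top\Lambda+S,\qquad\Theta=-R_P^{-1}S_P.$$
Bismut \cite{Bi} raised the question of its solvability, and Tang \cite{Ta} answered it for definite weights. Classes of indefinite weights were treated in \cite{HZ,QZ,Du}. Sun, Xiong and Yong \cite{SXY} then proved that \eqref{SRE} is solvable whenever $\cN\ge\delta I$ for some $\delta>0$. Their theorem has been carried over to jumps \cite{DWXZ} and, with a compensating measure, to convex problems whose value has a uniform quadratic lower bound \cite{ZYM}. In all these works the cost is convex. For convex-concave costs there are results with deterministic coefficients \cite{Su} and for special classes of random coefficients; see \cite{TLX} and its references.

Two other lines of work meet the same difficulty. Yong studied the solvability of linear FBSDEs with constant coefficients in \cite{Y99}, where necessary and sufficient conditions are given for a class of them. For random coefficients he gave sufficient conditions in terms of a Riccati equation \cite{Y06}. Ma, Wu, Zhang and Zhang \cite{MWZZ} developed the decoupling method for scalar equations. Peng \cite{Pe} began the study of eigenvalues of stochastic Hamiltonian systems. It has been continued for time-dependent coefficients \cite{JW} and for systems with a Markov chain \cite{CHW}.

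This paper asks which property of $\cN$ corresponds to the Riccati equation when no sign is assumed. Invertibility is the first guess, since the formula for the optimal control in \cite[Corollary 3.5]{SXY} gives a stationary point under that condition alone. The guess fails for ordinary differential equations, where the Hessian is usually invertible long after the Riccati solution has exploded. It also fails here (Example \ref{ex1}). The correct statement concerns the Fredholm property, and it requires that $P$ be allowed to take the value infinity. Our results are as follows.

\begin{enumerate}[(I)]
\item The matrix $V=(P+iI)^{-1}$ formally satisfies a closed backward equation, \eqref{RRE} below. {\it The Hessian is Fredholm if and only if this equation has a stabilizing solution}, that is, a bounded nondegenerate solution whose closed-loop system is well-posed in $L^2$. Feasibility of a linear matrix inequality is also equivalent. The stabilizing solution is unique, and $\dim\ker\cN=\dim\ker V(0)$ (Theorem \ref{main}).

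\item The process $P$ is bounded exactly when the operators $\cN_t$ have uniformly bounded inverses (Theorem \ref{finite}). If $D=0$, this already follows from the Fredholm property at time $0$. If moreover $R\ge0$, the uniform convexity assumed in \cite{SXY} is necessary even for the Fredholm property (Corollary \ref{auto}).

\item The essential spectrum of $\cN$ is the set of $\lambda$ for which \eqref{RRE}, with $R-\lambda I$ in place of $R$, has no stabilizing solution. A gap contains at most $n$ eigenvalues, and a pathwise oscillation formula counts them (Theorem \ref{spec}). If $D=0$, every component of the spectrum meets the spectrum of $R$, and for generic $R$ there are no eigenvalues (Theorem \ref{bands}).

\item Every linear FBSDE with bounded random coefficients is half of an optimality system. Hence (I) gives a necessary and sufficient condition for its well-posedness, for any dimensions of the unknowns. If the forward diffusion does not contain $Z$, well-posedness at one initial time is equivalent to the existence of a bounded solution of the nonsymmetric Riccati equation (Theorem \ref{fbsde}).
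\end{enumerate}

Two observations drive the proofs. First, a Brownian filtration supplies fresh random signs immediately after time $0$. Multiplying a control by such a sign produces a weakly null family. This turns the Fredholm property into uniform convexity of the problem of minimizing the squared error of the optimality system. There is no deterministic counterpart of this step. Second, that least-squares problem has a singular control weight and a singular terminal weight, but the theorem of \cite{SXY} applies to it. Its optimal flow is therefore invertible, and it transports a Lagrangian subspace which is the solution we seek.

Several tools are borrowed. Treating an FBSDE as a control problem with a terminal penalty is due to Ma and Yong \cite{MY}. Our matrix inequality is a random variant of Yong's bridges \cite{Y97}. Equations for $P^{-1}$ appear in \cite{Pe,HZ,QZ}. The Cayley transform and the Maslov index are classical in oscillation theory \cite{At,Ar}, and (I) is similar in spirit to Palmer's theorem on Fredholm operators and exponential dichotomies \cite{Pa}. The category argument in (III) follows Simon \cite{Si}.

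Section 2 recalls what we need from earlier work. Section 3 treats the least-squares problem, and Section 4 the Riccati equation. The spectrum is studied in Section 5 and general linear FBSDEs in Section 6. Section 7 gives two examples, and Section 8 describes the limits of the results.

\section{Preliminaries}

We write $\|\cdot\|$ for the $L^2$ norm of a random variable or a process, $|X|_\infty=\sup_s|X(s)|$, and $\E_\tau=\E[\,\cdot\,|\cF_\tau]$. The symbol $\top$ means transposition without conjugation, also for complex matrices. For processes, ``a.e.'' refers to $ds\otimes d\mathbb P$. The constant $K$ may vary from line to line; it does not depend on the initial time or on the processes being estimated. Controls on $[\tau,T]$ are extended by zero, so that $\cU[\tau,T]\subseteq\cU$.

A square-integrable solution $(X,Y,Z,u)$ of \eqref{state}--\eqref{adjoint} is a {\it trajectory} on $[\tau,T]$. It is an {\it extremal} if $\rho=0$. Complex trajectories are defined through their real and imaginary parts. Suppose that terms $b,\sigma,f,\gamma$ are added to the drift of $X$, the diffusion of $X$, the drift of $Y$, and $Y(T)$, respectively. The usual estimates \cite[Lemma 2.1]{SXY} then give
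\begin{equation}\label{standard}
\big\||X|_\infty\big\|+\big\||Y|_\infty\big\|+\|Z\|
\le K\Big(\|\xi\|+\|u\|+\Big\|\int_\tau^T|b|ds\Big\|+\|\sigma\|+\|f\|+\|\gamma\|\Big).
\end{equation}
They hold for bounded complex coefficients as well. By \cite[Section 3]{SXY}, every trajectory satisfies
\begin{equation}\label{NL}
\rho=\cN_\tau u+\cL_\tau\xi,\qquad Y(\tau)=M(\tau)\xi+\cL_\tau^*u.
\end{equation}
Here $M$ is a bounded symmetric process. The operators $\cN_\tau$ and $\cL_\tau$ are bounded uniformly in $\tau$, and they commute with multiplication by bounded $\cF_\tau$-measurable scalars. We put $\cL=\cL_0:\dbR^n\to\cU$. For two trajectories and any stopping time $\theta\in[\tau,T]$, It\^o's formula gives Green's identity
\begin{equation}\label{green}
Y(\theta)^\top X'(\theta)-Y'(\theta)^\top X(\theta)=\E_\theta\int_\theta^T(u^\top\rho'-\rho^\top u')ds.
\end{equation}

The next statement collects the parts of \cite[Corollary 5.7, Theorems 6.1--6.3, Lemmas 6.5--6.6]{SXY} that we use. Uniqueness for \eqref{SRE} is not among them.

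\begin{theorem}[Sun, Xiong and Yong]\label{sxy}
Suppose that $J(0,0;u)\ge\delta\|u\|^2$ for all $u\in\cU$, where $\delta>0$. Then \eqref{SRE} has a solution with $P$ bounded, continuous and symmetric, $\Lambda$ square-integrable, and $R_P\ge\delta I$ a.e. For $t\in[0,T]$ and $\xi\in L^2_{\cF_t}$, the essential infimum of the conditional cost at $(t,\xi)$ is $\lan P(t)\xi,\xi\ran$. There is a continuous matrix process $F$, almost surely invertible at all times, such that $(Fx,\Theta Fx)$ is the unique optimal pair at $(0,x)$ for each $x\in\dbR^n$.
\end{theorem}

A process $\beta$ belongs to $\bmo$ if, for some constant $\kappa$, we have $\E_\tau\int_\tau^T|\beta|^2ds\le\kappa^2$ for all stopping times $\tau$. The following facts are known; for the inequalities see \cite{DT}. We include the short proofs.

\begin{lemma}\label{bmo}
The processes $\Lambda$ and $\Theta$ of Theorem \ref{sxy} belong to $\bmo$. If $\beta\in\bmo$ with constant $\kappa$ and $X$ is continuous, then on any subinterval of $[0,T]$,
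\begin{equation}\label{bmoineq}
\big\||\beta||X|\big\|\le\kappa\big\||X|_\infty\big\|,\qquad\Big\|\int|\beta||v|ds\Big\|\le2\kappa\|v\|.
\end{equation}
\end{lemma}

\begin{proof}
Choose $c$ with $cI+P\ge0$. Since $S_P^\top R_P^{-1}S_P\ge0$, the drift of the bounded process $|cI+P|^2$ (Frobenius norm) is at least $\frac12|\Lambda|^2-K$. This proves the first assertion.

For the first inequality, replace $|X|^2$ by its running maximum, integrate by parts, and condition $\int_s^T|\beta|^2dr$ on $\cF_s$. For the second, let $\gamma\ge0$ be square-integrable and put $\gamma_s=\E_s\gamma$. By the first inequality and Doob's inequality,
$$\E\Big[\gamma\int|\beta||v|ds\Big]=\E\int\gamma_s|\beta||v|ds\le2\kappa\|\gamma\|\|v\|.\qedhere$$
\end{proof}

\section{The Fredholm Property and a Least-Squares Problem}

We begin with the multiplication by fresh randomness. For $0<t<T$, let $\vartheta_t$ be a real $\cF_t$-measurable variable with $|\vartheta_t|\le1$ whose law does not depend on $t$. Define
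$$\cM_tu=\vartheta_t{\bf1}_{[t,T]}u,\qquad u\in\cU.$$

\begin{lemma}\label{signs}
The following hold as $t\downarrow0$.
\begin{enumerate}[\rm(i)]
\item If $\cL^*u=0$, then $\|\cN\cM_tu-\cM_t\cN u\|\to0$. If $D=0$, then $\cN\cM_t-\cM_t\cN\to0$ in operator norm.
\item $\ip{\cM_tu}v\to\E[\vartheta_t]\ip uv$ for all $u,v\in\cU$.
\item If $\vartheta_t=\sgn W(t)$, then $\cM_tu\to0$ weakly, $\|\cM_tu\|\to\|u\|$, and $\ip{\cN\cM_tu}{\cM_tu}\to\ip{\cN u}u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(X,Y,Z,u)$ and $(X',Y',Z',\cM_tu)$ be the trajectories on $[0,T]$ with zero initial state. Then $X'=0$ on $[0,t]$, and \eqref{NL} gives
$$\cN\cM_tu=\vartheta_t\big(\cN u-\cL_tX(t)\big)\ \text{ on }[t,T],\qquad Y'(t)=\vartheta_t\big(Y(t)-M(t)X(t)\big).$$
On $[0,t)$ we have $\cN\cM_tu=B^\top Y'+D^\top Z'$, and $(Y',Z')$ solves a homogeneous linear backward equation there. Hence
$$\|\cN\cM_tu-\cM_t\cN u\|\le K\big(\|X(t)\|+\|Y(t)\|\big)\to K|\cL^*u|.$$
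If $D=0$, both $\|X(t)\|$ and $\|{\bf1}_{[0,t)}B^\top Y'\|$ are at most $K\sqrt t\,\|u\|$.

(ii) Put $\zeta=\int_0^T\lan u,v\ran ds$. Then $\ip{\cM_tu}v=\E[\vartheta_t\E_t\zeta]+o(1)$, and $\E_t\zeta\to\E\zeta$ in $L^1$ because $\cF_{0+}$ is trivial.

(iii) Use (ii), $\vartheta_t^2=1$, and the fact that $\cN_t$ commutes with $\vartheta_t$.
\end{proof}

We shall use Weyl's criterion in the following form. If $u_k\to0$ weakly and $\|u_k\|\to1$, then
\begin{equation}\label{weyl}
\liminf_k\|(\cN-c)u_k\|\ge\operatorname{dist}(c,\ess(\cN)),\qquad c\in\dbR,
\end{equation}
and every limit point of $\ip{\cN u_k}{u_k}$ lies between $\min\ess(\cN)$ and $\max\ess(\cN)$. Recall also that $\cN$ is Fredholm if and only if $0\notin\ess(\cN)$.

Now read both \eqref{state} and \eqref{adjoint} forward in time, with state $\Xi=(X,Y)$ and control $w=(u,Z)$. For $\xi=(x,y)$ and $w=(u,z)$, the drift and diffusion of this system are
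$$\mathsf b(\xi,w)=\begin{pmatrix}Ax+Bu\\-A^\top y-C^\top z-Qx-S^\top u\end{pmatrix},\qquad
\mathsf s(\xi,w)=\begin{pmatrix}Cx+Du\\z\end{pmatrix},$$
and the residual is $\rho(\xi,w)=B^\top y+D^\top z+Sx+Ru$.

\medskip
{\bf Problem (LS).} Given $\Xi(0)=\xi\in\dbR^{2n}$, minimize over square-integrable $w$ the cost
$$\mathsf J(\xi;w)=\E\Big[|Y(T)-GX(T)|^2+\int_0^T|\rho(\Xi,w)|^2ds\Big].$$

The data of this problem again satisfy (A1)--(A2). Its pairs of zero cost are exactly the extremals on $[0,T]$.

\begin{definition}
A {\it bridge} is a bounded symmetric $2n\times2n$ It\^o process $\Phi$, with $d\Phi=\Phi_1ds+\Phi_2dW$, for which there is $\delta>0$ such that, for all $\xi=(x,y)$ and $w$,
\begin{gather*}
\lan\Phi(T)\xi,\xi\ran\le|y-Gx|^2\quad\text{a.s.},\\
\lan\Phi_1\xi,\xi\ran+2\lan\Phi\xi,\mathsf b\ran+2\lan\Phi_2\xi,\mathsf s\ran+\lan\Phi\mathsf s,\mathsf s\ran+|\rho|^2\ge\delta|w|^2\quad\text{a.e.}
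\end{gather*}
\end{definition}

These are linear matrix inequalities in $(\Phi,\Phi_1,\Phi_2)$.

\begin{proposition}\label{LS}
The following are equivalent:
\begin{enumerate}[\rm(a)]
\item $\cN$ is Fredholm;
\item $\|u\|\le K(\|\cN u\|+|\cL^*u|)$ for all $u\in\cU$;
\item there is $\delta>0$ with $\mathsf J(0;w)\ge\delta\|w\|^2$ for all $w$;
\item a bridge exists.
\end{enumerate}
When they hold, every real or complex trajectory on any interval $[\tau,T]$ satisfies
\begin{equation}\label{apriori}
\|u\|+\|Z\|\le K\big(\|\rho\|+\|X(\tau)\|+\|Y(\tau)\|\big).
\end{equation}
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b). Otherwise there are unit vectors $u_k$ with $\cN u_k\to0$ and $\cL^*u_k\to0$. Since $\cN$ is Fredholm, a subsequence converges to a unit vector $u$ with $\cN u=0$ and $\cL^*u=0$. Take $\vartheta_t=\sgn W(t)$. By Lemma \ref{signs}, the family $\cM_tu$ contradicts \eqref{weyl} with $c=0$.

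(b)$\Rightarrow$(c). Let $(X,Y)$ start from zero under $w=(u,Z)$, and put $\gamma=Y(T)-GX(T)$. Let $(X,Y',Z',u)$ be the trajectory with the same $X$ and $u$. By \eqref{standard}, $\||Y-Y'|_\infty\|+\|Z-Z'\|\le K\|\gamma\|$. Consequently
$$\|\cN u\|\le\|\rho\|+K\|\gamma\|,\qquad|\cL^*u|=|Y'(0)|\le K\|\gamma\|,\qquad\|Z\|\le K(\|u\|+\|\gamma\|),$$
and (c) follows from (b).

(c)$\Rightarrow$(d). Apply Theorem \ref{sxy} to the cost $\mathsf J-\frac\delta2\|w\|^2$. Completing the square shows that its Riccati solution is a bridge with constant $\delta/2$.

(d)$\Rightarrow$\eqref{apriori}. Apply It\^o's formula to $\lan\Phi\Xi,\Xi\ran$ along a real trajectory. This process has an integrable supremum and is nonpositive at $T$. After localization we obtain
$$\delta\|w\|^2\le\|\rho\|^2-\E\lan\Phi(\tau)\Xi(\tau),\Xi(\tau)\ran.$$

Finally, \eqref{apriori} shows that $\cN$ is bounded below on $\ker\cL^*$, which has finite codimension. So $\cN$ has closed range and finite-dimensional kernel. Being self-adjoint, it is Fredholm.
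\end{proof}

\section{The Riccati Equation and Closed-Loop Representation}

For a trajectory, put $\h Y=Y+iX$ and $\h Z=Z+i(CX+Du)$. Define
$$\h Q=Q-i(A+A^\top+C^\top C),\qquad\h S=S-i(B^\top+D^\top C),\qquad\h R=R-iD^\top D.$$
Substitution shows that \eqref{state}--\eqref{rho} are equivalent to the case $b=\sigma=f=0$ of
\begin{equation}\label{hat}
\left\{\begin{aligned}
dX&=(AX+Bu+b)ds+(CX+Du+\sigma)dW,\\
d\h Y&=-(A^\top\h Y+C^\top\h Z+\h QX+\h S^\top u-f)ds+\h ZdW,\qquad\h Y(T)=(G+iI)X(T),\\
\rho&=B^\top\h Y+D^\top\h Z+\h SX+\h Ru.
\end{aligned}\right.
\end{equation}
The relation $Y=PX$ becomes $X=V\h Y$ with $V=(P+iI)^{-1}$. The latter relation still makes sense when $V$ is singular. It leads to the {\it resolvent form} of the SRE:
\begin{equation}\label{RRE}
\left\{\begin{aligned}
dV&=\big[AV+VA^\top+V\h QV-\dbM^\top\dbK^{-1}\dbM\big]ds+\Gamma dW,\\
V(T)&=(G+iI)^{-1},
\end{aligned}\right.
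\end{equation}
where
$$\dbK=\begin{pmatrix}\h R&D^\top\\D&-V\end{pmatrix},\qquad
\dbM=\begin{pmatrix}B^\top+\h SV\\CV-\Gamma\end{pmatrix}.$$
The associated gain is $\Psi=-\dbK^{-1}\dbM$. Vectors of $\dbC^m\times\dbC^n$ are written $\zeta=(\zeta_1,\zeta_2)$.

\begin{definition}\label{stab}
A {\it stabilizing solution} of \eqref{RRE} is a solution $(V,\Gamma)$ in the complex symmetric $n\times n$ matrices with the following properties. The process $V$ is bounded and continuous, $\int_0^T|\Gamma|^2ds<\infty$ a.s., and $\dbK^{-1}$ exists a.e. and is bounded. Moreover, for every $\eta(0)\in\dbC^n$ and all square-integrable $f,v$, the solution of the closed-loop system
\begin{equation}\label{closed}
d\eta=-\big[(A^\top+\h QV)\eta+\h S^\top\zeta_1+C^\top\zeta_2-f\big]ds+\zeta_2dW,\qquad\zeta=\Psi\eta+v,
\end{equation}
satisfies
\begin{equation}\label{stable}
\|\zeta\|\le K\big(|\eta(0)|+\|f\|+\|v\|\big).
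\end{equation}
\end{definition}

Since $\Psi$ is a.s. square-integrable in time, a stopping argument shows that \eqref{closed} always has a unique continuous solution. Estimate \eqref{stable} implies $|\eta|_\infty\in L^2$. It holds automatically if $\Psi$ is bounded.

Here is the main theorem of the paper.

\begin{theorem}\label{main}
Under {\rm(A1)--(A2)}, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item the Hessian $\cN$ is Fredholm;
\item a bridge exists;
\item equation \eqref{RRE} has a stabilizing solution.
\end{enumerate}
In this case the stabilizing solution is unique, $\Gamma$ and $\Psi$ belong to $\bmo$, and $I-2iV$ is unitary. Every extremal on an interval $[\tau,T]$ has the closed-loop representation
\begin{equation}\label{feedback}
X=V\h Y,\qquad(u,\h Z)=\Psi\h Y.
\end{equation}
For each $\eta\in L^2_{\cF_\tau}(\Omega;\dbC^n)$ there is exactly one complex extremal on $[\tau,T]$ with $\h Y(\tau)=\eta$. In particular, $\dim\ker\cN=\dim_{\dbC}\ker V(0)\le n$, and $\cN$ is invertible if and only if $V(0)$ is.
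\end{theorem}

The proof follows four lemmas. The first is a computation.

\begin{lemma}\label{ito}
Let $V$ be a bounded complex symmetric It\^o process, $dV=\alpha ds+\Gamma dW$. Suppose that $X,\h Y,\h Z,u$ satisfy the differential equations in \eqref{hat}, and put
$$\varphi=X-V\h Y,\qquad\zeta=(u,\h Z),\qquad g=\dbK\zeta+\dbM\h Y.$$
Then $g_1=\rho-\h S\varphi$ and
\begin{equation}\label{phi}
d\varphi=\big[(A+V\h Q)\varphi+e+b-Vf\big]ds+\big[g_2+C\varphi+\sigma\big]dW,
\end{equation}
where $e=\dbM^\top\zeta+(AV+VA^\top+V\h QV-\alpha)\h Y$. If $(V,\Gamma)$ solves \eqref{RRE}, then $e=-\Psi^\top g$.
\end{lemma}

\begin{proof}
The formula for $g_1$ is immediate. By the product rule, $\varphi$ has diffusion $CX+Du+\sigma-\Gamma\h Y-V\h Z$ and drift
$$(A+V\h Q)X+(VA^\top-\alpha)\h Y+(B+V\h S^\top)u+(VC^\top-\Gamma)\h Z+b-Vf.$$
Substituting $X=V\h Y+\varphi$ gives \eqref{phi}. Under \eqref{RRE} we have $e=\dbM^\top(\zeta-\Psi\h Y)=\dbM^\top\dbK^{-1}g$, and $\dbK$ is symmetric.
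\end{proof}

\begin{lemma}\label{frame}
Let $\cN$ be Fredholm. Then the real extremals on $[0,T]$ form a space of dimension $n$. Let a basis of it form the columns of $(\bX,\bY,\bZ,\bU)$. Almost surely, for all $s$, the matrix $\bX^\top\bY$ is symmetric and $\binom\bX\bY$ has rank $n$. Furthermore,
$$V=\bX\h\bY^{-1},\qquad\text{where }\ \h\bY=\bY+i\bX,$$
is a solution of \eqref{RRE} with $I-2iV$ unitary, $\dbK^{-1}$ bounded, and $\Gamma,\Psi\in\bmo$. The assertions of Theorem \ref{main} about extremals hold for this $V$.
\end{lemma}

\begin{proof}
{\it Step 1: the dimension.} Let $k=\dim\ker\cN$. By Proposition \ref{LS}(b), $\cL^*$ is injective on $\ker\cN$. The equation $\cN u+\cL x=0$ is solvable exactly when $x\perp\cL^*\ker\cN$. Such $x$ form a space of dimension $n-k$, so the extremals form a space of dimension $(n-k)+k=n$. By \eqref{apriori}, the initial values $(X(0),Y(0))$ of a basis are linearly independent.

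\smallskip
{\it Step 2: the rank.} By Proposition \ref{LS}(c), Theorem \ref{sxy} applies to Problem (LS). Denote the resulting Riccati solution, gain and optimal flow by $\Pi$, $\Theta_{\rm LS}$ and $F$. An extremal has zero cost in Problem (LS), so it is optimal. Thus
\begin{equation}\label{LSframe}
\binom\bX\bY=F\binom{\bX(0)}{\bY(0)},\qquad\binom\bU\bZ=\Theta_{\rm LS}\binom\bX\bY,\qquad\Pi\binom\bX\bY=0.
\end{equation}
The last identity holds because $\Pi\ge0$ and the remaining cost of an extremal is zero at every time. Since $F$ is invertible, the rank is $n$ at all times.

By \eqref{green} and continuity, $\bX^\top\bY$ is symmetric. Hence
\begin{equation}\label{gram}
\h\bY^*\h\bY=\bX^\top\bX+\bY^\top\bY>0.
\end{equation}
So $V$ is a well-defined It\^o process, $dV=\alpha ds+\Gamma dW$, with $V(T)=(G+iI)^{-1}$. It is symmetric because $\h\bY^\top\bX$ is. By \eqref{gram} and its complex conjugate, $I-2iV=(\bY-i\bX)\h\bY^{-1}$ is unitary. In particular $V$ is bounded.

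\smallskip
{\it Step 3: nondegeneracy.} The inequality $R_P\ge\delta I$ for Problem (LS) says that, a.e., for all complex $(u,z)$,
\begin{equation}\label{legendre}
|Ru+D^\top z|^2+\Big|\Pi^{1/2}\binom{Du}z\Big|^2\ge\delta(|u|^2+|z|^2).
\end{equation}
Given $\zeta=(u,\h z)$, put $z=\h z-iDu$ and $r=\dbK\zeta$. Then
$$r_1=Ru+D^\top z,\qquad\binom{Du}z=\binom{V\h z}{\h z-iV\h z}+\binom{r_2}{-ir_2}.$$
The first vector on the right equals $\binom\bX\bY\h\bY^{-1}\h z$, so $\Pi$ annihilates it. Since $\Pi$ is bounded, \eqref{legendre} gives $|\zeta|\le K|\dbK\zeta|$.

\smallskip
{\it Step 4: the equation.} Apply Lemma \ref{ito} to the basis of extremals. Here $\varphi=0$ and $\rho=0$, so $g=0$ and $e=0$. Since $\h\bY$ is invertible, these identities give $\binom\bU{\h\bZ}=\Psi\h\bY$ and then \eqref{RRE}. By \eqref{LSframe}, $|\Psi|\le K(1+|\Theta_{\rm LS}|)$, so $\Psi\in\bmo$ by Lemma \ref{bmo}. The same holds for $\Gamma=CV+(D,-V)\Psi$.

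\smallskip
{\it Step 5: extremals on $[\tau,T]$.} Green's identity between such an extremal and the basis gives $\h\bY^\top X=\bX^\top\h Y$, that is, $X=V\h Y$. Lemma \ref{ito} then gives $g=0$, which completes \eqref{feedback}. Uniqueness for given $\h Y(\tau)$ follows from \eqref{apriori}.

For existence, multiply $(\bX,\bY,\bZ,\bU)$ on the right by $c=\h\bY(\tau)^{-1}\eta$. If $c$ is bounded, the result is an extremal, and $|X(\tau)|^2+|Y(\tau)|^2=|\eta|^2$ by \eqref{gram}. In general, use $c{\bf1}_{\{|c|\le j\}}$ and let $j\to\infty$ in \eqref{apriori}.
\end{proof}

\begin{lemma}\label{isstab}
The solution constructed in Lemma \ref{frame} is stabilizing.
\end{lemma}

\begin{proof}
Let $(\eta,\zeta)$ solve \eqref{closed}, and suppose first that $\zeta$ is square-integrable. Put $\h Y=\eta$, $X=V\eta$ and $(u,\h Z)=\zeta$. The second line of \eqref{hat} holds. The first holds for some $b,\sigma$, since $X$ is an It\^o process. In Lemma \ref{ito} we have $\varphi=0$ and $g=\dbK v$, so
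$$\rho=g_1,\qquad\sigma=-g_2,\qquad b=Vf+\Psi^\top g.$$
By \eqref{bmoineq}, $\|\rho\|+\|\sigma\|+\|\int_0^T|b|ds\|\le K(\|f\|+\|v\|)$.

Subtract the solution of \eqref{hat} with the same $b,\sigma,f$, zero control and zero initial state. By \eqref{standard}, that solution and its residual have norm at most $K(\|f\|+\|v\|)$. The difference comes from a complex trajectory. Applying \eqref{apriori} and \eqref{standard} to it gives \eqref{stable}.

In general, let $\tau_j$ be the minimum of $T$ and the first time at which
$$|\eta(t)|+|\h\bY(t)^{-1}|+\int_0^t(|\Psi|^2+|v|^2)ds\ge j.$$
Replace $(f,v)$ by $(f,v){\bf1}_{[0,\tau_j]}$. The new solution agrees with $\eta$ up to $\tau_j$ and equals $\h\bY\h\bY(\tau_j)^{-1}\eta(\tau_j)$ afterwards. Its control is therefore square-integrable. The first part bounds $\|\zeta{\bf1}_{[0,\tau_j]}\|$ by the right side of \eqref{stable}, and $\tau_j\uparrow T$.
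\end{proof}

\begin{lemma}\label{converse}
Let $(V,\Gamma)$ be any stabilizing solution. Then every trajectory on $[0,T]$ satisfies
$$\|X-V\h Y\|\le K\|\rho\|,\qquad\|u\|\le K\big(\|\rho\|+|\h Y(0)|\big).$$
\end{lemma}

\begin{proof}
Let $\varphi$ and $g$ be as in Lemma \ref{ito}. Then $|\varphi|_\infty\in L^2$ and $\varphi(T)=0$. Let $\tau_j$ be the minimum of $T$ and the first time at which $\int_0^t|g|^2ds\ge j$. Solve \eqref{closed} with
$$\eta(0)=0,\qquad f=\overline\varphi,\qquad v=\overline g\,{\bf1}_{[0,\tau_j]},$$
and call its control $\zeta'$. By \eqref{phi} and $g_1=\rho-\h S\varphi$, the drift of $\eta^\top\varphi$ is
$$f^\top\varphi-\zeta_1'^\top\h S\varphi-(\zeta'-v)^\top g+\zeta_2'^\top g_2
=|\varphi|^2+|v|^2-\zeta_1'^\top\rho.$$
This drift is integrable. The process $\eta^\top\varphi$ has an integrable supremum and vanishes at $0$ and $T$. Hence, by \eqref{stable},
$$\|\varphi\|^2+\|v\|^2\le\|\zeta'\|\|\rho\|\le K(\|\varphi\|+\|v\|)\|\rho\|.$$
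Letting $j\to\infty$ gives $\|\varphi\|+\|g\|\le K\|\rho\|$. Finally, $\h Y$ itself solves \eqref{closed} with $\zeta=(u,\h Z)$, $f=-\h Q\varphi$ and $v=\dbK^{-1}g$. A second use of \eqref{stable} bounds $\|u\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{LS} gives (i)$\Leftrightarrow$(ii). Lemmas \ref{frame} and \ref{isstab} give (i)$\Rightarrow$(iii) and the stated properties. Under (iii), Lemma \ref{converse} gives condition (b) of Proposition \ref{LS}, hence (i). It also shows that any stabilizing solution satisfies $\bX=V\h\bY$, which proves uniqueness. The complexified kernel of $\cN$ corresponds to the extremals with $X(0)=V(0)\h Y(0)=0$.
\end{proof}

We next determine when $P$ is finite. Call a symmetric solution $(P,\Lambda)$ of \eqref{SRE} {\it admissible} if $P$ and $R_P^{-1}$ are bounded, $\Theta\in\bmo$, and the operator
$$\cW u=u-\Theta X,\qquad\text{where $X$ solves \eqref{state} with }X(0)=0,$$
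maps $\cU$ onto $\cU$. The last condition says that the feedback $u=\Theta X+v$ produces a square-integrable control for every $v\in\cU$.

\begin{theorem}\label{finite}
Under {\rm(A1)--(A2)}, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $\cN_t$ is invertible for every $t\in[0,T)$, and $\sup_t\|\cN_t^{-1}\|<\infty$;
\item \eqref{RRE} has a stabilizing solution with $V^{-1}$ bounded;
\item \eqref{SRE} has an admissible solution.
\end{enumerate}
In this case $P=V^{-1}-iI$ is an admissible solution, all extremals satisfy $Y=PX$ and $u=\Theta X$, and
\begin{equation}\label{factor}
\cN=\cW^*R_P\cW.
\end{equation}
\end{theorem}

\begin{proof}
Consider any solution of \eqref{SRE} with $P$ bounded and $\Theta\in\bmo$. The operator $\cW$ is bounded by \eqref{bmoineq}. It\^o's formula for $\lan PX,X\ran$, with localization, gives $J(0,0;u)=\ip{R_P\cW u}{\cW u}$. This is \eqref{factor}.

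(i)$\Rightarrow$(ii). Theorem \ref{main} provides $V$. The extremal on $[t,T]$ with $\h Y(t)=\eta$ has $u=-\cN_t^{-1}\cL_tV(t)\eta$. By \eqref{NL}, $\|\eta\|\le K\|V(t)\eta\|$. Since $\eta\in L^2_{\cF_t}$ is arbitrary and $V$ is continuous, $V^{-1}$ is bounded.

(ii)$\Rightarrow$(iii). Now $\bX=V\h\bY$ is invertible, and $P=V^{-1}-iI=\bY\bX^{-1}$ is a bounded real symmetric It\^o process. Let $\Lambda$ be its diffusion coefficient and put $\Theta=\bU\bX^{-1}$. This process is in $\bmo$ because $\Psi$ is. The Schur complement of $-V$ in $\dbK$ is $\h R+D^\top V^{-1}D=R_P$, so $R_P^{-1}$ is bounded.

Comparing diffusions in $\bY=P\bX$ gives $\bZ=(\Lambda+PC+PD\Theta)\bX$. Then $\rho=0$ reads $R_P\Theta+S_P=0$, and comparing drifts gives \eqref{SRE}. The formulas for extremals follow from \eqref{feedback}.

Since $V(0)$ is invertible, so is $\cN$. By \eqref{factor}, $\cW$ is bounded below and has closed range. Given $v\in\cU$, let $X$ solve \eqref{state} from zero with $u=\Theta X+v$. Define $\tau_j$ as in Lemma \ref{isstab}, with $X,\bX,\Theta$ in place of $\eta,\h\bY,\Psi$. As there, $v{\bf1}_{[0,\tau_j]}$ produces a square-integrable control. Hence the range is dense, and $\cW$ is onto.

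(iii)$\Rightarrow$(i). By pathwise uniqueness for the closed-loop equation, $\cW$ is injective, and both $\cW$ and its bounded inverse preserve $\cU[t,T]$. So $\cN_t=\cW_t^*R_P\cW_t$, where $\cW_t$ is the restriction of $\cW$. It follows that $\|\cN_t^{-1}\|\le\|\cW^{-1}\|^2\|R_P^{-1}\|_{L^\infty}$.
\end{proof}

In the following cases, information at the single initial time $0$ already rules out poles.

\begin{corollary}\label{auto}
Suppose that $D=0$, or that $R^{-1}$ is bounded and $DR^{-1}D^\top=0$. If $\cN$ is Fredholm, then the conditions of Theorem \ref{finite} hold, so $\cN$ is invertible.

When $D=0$, the Hessian is Fredholm if and only if $R^{-1}$ is bounded and \eqref{SRE} has a solution with $P$ bounded. When $D=0$ and $R\ge0$, it is Fredholm if and only if $\cN\ge\delta I$ for some $\delta>0$.
\end{corollary}

\begin{proof}
If $D=0$, then $\dbK=\operatorname{diag}(R,-V)$, so $R^{-1}$ and $V^{-1}$ are bounded. In the second case, $\dbK$ maps $(-R^{-1}D^\top y,y)$ to $(0,-Vy)$, so again $|y|\le K|Vy|$. These bounds on $V$ hold a.e., and hence at all times by continuity.

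Conversely, if $D=0$ and $R^{-1},P$ are bounded, then $\Theta$ is bounded and the solution is admissible. The last assertion follows from \eqref{factor}, because $R_P=R$.
\end{proof}

\section{The Spectrum of the Hessian}

For real $\lambda$, the operator $\cN-\lambda$ is the Hessian of the problem with $R-\lambda I$ in place of $R$. This change does not affect the trajectories or $\cL$. Write $V_\lambda$ for the corresponding stabilizing solution when it exists. A {\it gap} is a connected component of $\dbR\setminus\ess(\cN)$.

Call $t$ a {\it conjugate point} for $\lambda$ if $V_\lambda(t)$ is singular. Equivalently, the unitary matrix $U_\lambda(t)=I-2iV_\lambda(t)$ has the eigenvalue $1$. A path may have infinitely many conjugate points, so we count them with sign. For a unitary matrix $U$ without the eigenvalue $1$, let $\Arg U$ be the sum of the arguments of its eigenvalues, each taken in $(0,2\pi)$. Let $\theta_\lambda(t)$ be the continuous argument of $\det U_\lambda(t)$ with $\theta_\lambda(T)=\Arg U_\lambda(T)$. For $\lambda\notin\sigma(\cN)$, the {\it Maslov index} is the integer-valued random variable
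$$\mu(\lambda)=\frac1{2\pi}\big(\Arg U_\lambda(0)-\theta_\lambda(0)\big).$$

\begin{theorem}\label{spec}
Let {\rm(A1)--(A2)} hold.
\begin{enumerate}[\rm(i)]
\item A real number $\lambda$ lies in a gap if and only if $V_\lambda$ exists. Its multiplicity as an eigenvalue is then $\dim\ker V_\lambda(0)$.
\item The two unbounded gaps contain no eigenvalues. In particular, the Morse index of $\cN$ is $0$ or $\infty$. Every bounded gap contains at most $n$ eigenvalues, counted with multiplicity.
\item If $\lambda_1<\lambda_2$ lie in the same gap and are not eigenvalues, then
$$\sum_{\lambda_1<\lambda<\lambda_2}\dim\ker(\cN-\lambda)=\mu(\lambda_2)-\mu(\lambda_1)\qquad\text{a.s.}$$
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{main}.

(ii) Take $\vartheta_t=\sgn W(t)$. By Lemma \ref{signs}(iii) and Weyl's criterion, $\ip{\cN u}u$ lies between $\min\ess(\cN)$ and $\max\ess(\cN)$ for every unit vector $u$. This proves the first two assertions.

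Suppose that an interval $[c-r,c+r]$ inside a gap contains more than $n$ eigenvalues. The span of their eigenvectors contains a unit vector $u$ with $\cL^*u=0$, and $\|(\cN-c)u\|\le r$. By Lemma \ref{signs}(i),
$$\limsup_{t\downarrow0}\|(\cN-c)\cM_tu\|\le r<\operatorname{dist}(c,\ess(\cN)).$$
This contradicts \eqref{weyl}.

(iii) Estimate \eqref{apriori} for one value of $\lambda$ implies it for nearby values, with twice the constant. So it holds uniformly on $[\lambda_1,\lambda_2]$. Take extremals on $[t,T]$ for $\lambda$ and $\lambda'$ in this interval, with $\h Y(t)=\eta$ and $\h Y'(t)=\eta'$. Their residuals in the original problem are $\lambda u$ and $\lambda'u'$. Thus \eqref{green} gives
$$\eta^\top\big(V_{\lambda'}(t)-V_\lambda(t)\big)\eta'=(\lambda'-\lambda)\E_t\int_t^Tu^\top u'ds.$$
Multiplying an extremal by indicators of $\cF_t$-events in \eqref{apriori} gives $\E_t\int_t^T|u|^2ds\le K|\eta|^2$. Therefore $|U_\lambda-U_{\lambda'}|_\infty\le K|\lambda-\lambda'|$ a.s.

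For $\lambda'$ close to $\lambda$, the ratio $\det U_{\lambda'}(t)/\det U_\lambda(t)$ stays in the right half-plane and equals $1$ at $T$. Hence $\theta_{\lambda'}(0)-\theta_\lambda(0)$ is the principal argument of this ratio at $t=0$. Let $\theta^*(\lambda)$ be a continuous argument of the deterministic function $\det U_\lambda(0)$. Summing over a fine partition, we find that $\mu(\lambda_2)-\mu(\lambda_1)$ is a.s. the increment over $[\lambda_1,\lambda_2]$ of
$$\nu(\lambda)=\frac1{2\pi}\big(\Arg U_\lambda(0)-\theta^*(\lambda)\big).$$

The function $\nu$ is constant between eigenvalues. Let $\lambda_0$ be an eigenvalue of multiplicity $k$, with eigenprojection $E$. By \eqref{NL}, for $\lambda\ne\lambda_0$ near $\lambda_0$,
$$V_\lambda(0)^{-1}-iI=M(0)-\cL^*(\cN-\lambda)^{-1}\cL=\frac{\cL^*E\cL}{\lambda-\lambda_0}+O(1).$$
The matrix $\cL^*E\cL$ is nonnegative, and it has rank $k$ by Proposition \ref{LS}(b). So $k$ eigenvalues $p$ of the left side tend to $-\infty$ as $\lambda\uparrow\lambda_0$ and to $+\infty$ as $\lambda\downarrow\lambda_0$. The others stay bounded. The corresponding eigenvalue $(p-i)/(p+i)$ of $U_\lambda(0)$ has argument $\pi+2\arctan p$. Since $U_\lambda(0)$ is continuous in $\lambda$, the function $\nu$ jumps by $k$ at $\lambda_0$.
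\end{proof}

When the diffusion is not controlled, the spectrum is much more constrained. Let $\sigma(R)$ denote the spectrum of multiplication by $R$ on $\cU$.

\begin{theorem}\label{bands}
Let {\rm(A1)--(A2)} hold and let $D=0$.
\begin{enumerate}[\rm(i)]
\item We have $\sigma(R)\subseteq\ess(\cN)=\sigma(\cN)$, and every connected component of $\sigma(\cN)$ meets $\sigma(R)$. In particular, if $R$ is a constant matrix, then $\sigma(\cN)$ is a union of at most $m$ compact intervals, some of which may be points.
\item Fix all the coefficients except $R$. The set of $R$ for which $\cN$ has no eigenvalue is a dense $G_\delta$ in the space of bounded symmetric processes with the $L^\infty$ norm.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first two relations follow from Corollary \ref{auto}. For $\lambda\notin\sigma(\cN)$, let $P_\lambda$ be the bounded Riccati solution, and put $S_\lambda=B^\top P_\lambda+S$ and $H_\lambda=(R-\lambda I)^{-1}$.

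Suppose that $\lambda<\lambda'$ lie outside $\sigma(\cN)$ and that $[\lambda,\lambda']$ misses $\sigma(R)$. Then $H_{\lambda'}\ge H_\lambda$. The difference $\Delta=P_\lambda-P_{\lambda'}$ vanishes at $T$ and satisfies
$$d\Delta=-\big[\Delta\widetilde A+\widetilde A^\top\Delta+C^\top\Delta C+\Sigma C+C^\top\Sigma+S_{\lambda'}^\top(H_{\lambda'}-H_\lambda)S_{\lambda'}\big]ds+\Sigma dW,$$
where $\widetilde A=A-\frac12BH_\lambda(S_\lambda+S_{\lambda'})$ is bounded. Along any square-integrable solution of $dX=\widetilde AXds+CXdW$, started at any time, $\lan\Delta X,X\ran$ is a supermartingale with terminal value zero. Hence $P_\lambda\ge P_{\lambda'}$.

If a component of $\sigma(\cN)$ missed $\sigma(R)$, it would lie inside an interval $[\lambda_1,\lambda_2]$ that misses $\sigma(R)$ and has its endpoints outside $\sigma(\cN)$. Let $\lambda_*$ be the least point of $\sigma(\cN)$ in that interval. For $\lambda_1\le\lambda<\lambda_*$ we have $P_{\lambda_2}\le P_\lambda\le P_{\lambda_1}$. So the gains $-H_\lambda S_\lambda$ are uniformly bounded, and so are the inverses of the corresponding operators $\cW$. By \eqref{factor}, $\|(\cN-\lambda)^{-1}\|$ stays bounded as $\lambda\uparrow\lambda_*$. This contradicts $\lambda_*\in\sigma(\cN)$.

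(ii) Let $(f_j)$ be an orthonormal basis of $\cU$. Let $F_{jk}$ be the set of $R$ for which the spectral measure of $f_j$ has an atom of mass at least $1/k$. The Hessian has an eigenvalue exactly when $R\in\bigcup F_{jk}$. For probability measures on a fixed compact set, having an atom of mass at least $1/k$ is preserved under weak limits. Hence each $F_{jk}$ is closed. By Baire's theorem, it remains to show that its interior is empty.

Fix $R$ and $\varepsilon>0$. Let $\vartheta_t$ be a function of $W(t)$ that is uniformly distributed on $[0,1]$. The weight $R+\varepsilon\vartheta_t{\bf1}_{[t,T]}I$ has the Hessian $\cN+\varepsilon\cM_t$. Lemma \ref{signs}, applied also to the powers of $\vartheta_t$, gives
$$\lim_{t\downarrow0}\ip{(\cN+\varepsilon\cM_t)^pf_j}{f_j}=\sum_{q=0}^p\binom pq\frac{\varepsilon^q}{q+1}\ip{\cN^{p-q}f_j}{f_j},\qquad p=0,1,\dots$$
These are the moments of the convolution of the original spectral measure with the uniform law on $[0,\varepsilon]$. That convolution has no atoms. So the perturbed weight lies outside $F_{jk}$ for small $t$.
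\end{proof}

\section{Linear FBSDEs with Random Coefficients}

We now drop the Hamiltonian structure. Consider, for $X$ in $\dbR^n$ and $Y,Z$ in $\dbR^l$, the system
\begin{equation}\label{FB}
\left\{\begin{aligned}
dX&=(A_1X+B_1Y+C_1Z+b)ds+(A_2X+B_2Y+C_2Z+\sigma)dW,\\
dY&=-(A_3X+B_3Y+C_3Z+f)ds+ZdW,\\
X(\tau)&=\xi,\qquad Y(T)=HX(T)+\gamma.
\end{aligned}\right.
\end{equation}
The processes $A_j,B_j,C_j$ and the $\cF_T$-measurable matrix $H$ are bounded. We call \eqref{FB} {\it well-posed} on $[\tau,T]$ if it has a unique square-integrable solution for all square-integrable $\xi,b,\sigma,f,\gamma$. It is {\it homogeneous} when $b,\sigma,f,\gamma$ vanish.

Take $u=(u_1,u_2)$ and $u'=(u_1',u_2')$ with values in $\dbR^l\times\dbR^l$. The {\it symmetrization} of \eqref{FB} is Problem (S) with control $(u,u')$, state equations
$$dX=(A_1X+B_1u_1+C_1u_2)ds+(A_2X+B_2u_1+C_2u_2)dW,\qquad dX'=u_1'ds+u_2'dW,$$
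and cost
$$2\E\Big[\lan HX(T),X'(T)\ran+\int_\tau^T\big(\lan A_3X+B_3u_1+C_3u_2,X'\ran-\lan u,u'\ran\big)ds\Big].$$
Call the adjoint variables of $X$ and $X'$ respectively $(Y',Z')$ and $(Y,Z)$. The optimality system splits into an unprimed and a primed part. In the unprimed part,
$$dY=-(A_3X+B_3u_1+C_3u_2)ds+ZdW,\qquad Y(T)=HX(T),$$
and the residual is $(Y,Z)-u$. Its extremals are thus the solutions of the homogeneous system \eqref{FB}. For $\tau=0$ and $X(0)=0$, write $\cT u=(Y,Z)-u$. Then
$$\cN=\begin{pmatrix}0&\cT^*\\\cT&0\end{pmatrix}.$$

When $C_2=0$, the ansatz $Y=pX$ leads to the Riccati equation (compare \cite{Y06})
\begin{equation}\label{nonsym}
\left\{\begin{aligned}
dp&=-\big[A_3+B_3p+C_3q+p(A_1+B_1p+C_1q)+\Lambda(A_2+B_2p)\big]ds+\Lambda dW,\\
p(T)&=H,\qquad\text{where }q=\Lambda+p(A_2+B_2p).
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{fbsde}
Let the coefficients of \eqref{FB} be bounded.
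\begin{enumerate}[\rm(i)]
\item System \eqref{FB} is well-posed on $[0,T]$ if and only if equation \eqref{RRE} for its symmetrization has a stabilizing solution with $V(0)$ invertible.
\item If $\cT$ is Fredholm, then its index is zero and $\dim\ker\cT\le\min(n,l)$. Moreover, there is a continuous adapted family of $n$-dimensional subspaces $L(s)\subseteq\dbR^{n+l}$ such that $(X(s),Y(s))\in L(s)$ for every solution of the homogeneous system on any $[\tau,T]$.
\item If $C_2=0$, the following are equivalent: $\cT$ is Fredholm; \eqref{FB} is well-posed on $[0,T]$; it is well-posed on every $[\tau,T]$; \eqref{nonsym} has a solution with $p$ bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Solving \eqref{FB} amounts to solving $\cT u=h$ for a process $h$ determined by the data. Conversely, for any $h$, substituting $u=(Y,Z)-h$ turns $\cT u=h$ into an instance of \eqref{FB}. So well-posedness is equivalent to invertibility of $\cT$, hence of $\cN$. Apply Theorem \ref{main}.

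(ii) Now $\cN$ is Fredholm. In Lemma \ref{frame}, choose a basis consisting of $j$ unprimed and $j'$ primed extremals, where $j+j'=n+l$. Their values at $T$ are linearly independent, and they lie in the graphs of $H$ and $H^\top$ respectively. Hence $j\le n$ and $j'\le l$, which forces $j=n$. Let $L(s)$ be the span of the values $(X(s),Y(s))$ of the unprimed basis. The assertion about $L$ follows from \eqref{feedback} and the splitting.

Put $k=\dim\ker\cT$ and $k'=\dim\ker\cT^*$. The initial states $X(0)$ of unprimed extremals form a space of dimension $n-k$. By Step 1 of Lemma \ref{frame}, this space is the orthogonal complement of $\{Y'(0):u'\in\ker\cT^*\}$. The map $\cL^*(u,u')=(Y'(0),Y(0))$ is injective on $\ker\cN$. Thus $n-k=n-k'$, $k'\le n$ and $k\le l$.

(iii) For the symmetrization, $R^{-1}$ is bounded and
$$DR^{-1}D^\top=-\begin{pmatrix}0&C_2\\C_2^\top&0\end{pmatrix}=0.$$
If $\cT$ is Fredholm, Corollary \ref{auto} shows that $L(s)$ is the graph of a bounded matrix $p(s)$. Thus $p=\bY\bX^{-1}$ for the unprimed basis, and comparing coefficients in $\bY=p\bX$ gives \eqref{nonsym}.

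Next let $p$ be any bounded solution of \eqref{nonsym}. Its drift grows linearly in $\Lambda$, so It\^o's formula for $|p|^2$ gives $\Lambda,q\in\bmo$. Put $\varphi=Y-pX$ and $\chi=Z-qX$. By \eqref{bmoineq}, this substitution and its inverse preserve square-integrability. It turns \eqref{FB} into
\begin{align*}
d\varphi&=-\big[(B_3+pB_1+\Lambda B_2)\varphi+(C_3+pC_1)\chi+f+pb+\Lambda\sigma\big]ds+(\chi-pB_2\varphi-p\sigma)dW,\\
dX&=\big[(A_1+B_1p+C_1q)X+B_1\varphi+C_1\chi+b\big]ds+\big[(A_2+B_2p)X+B_2\varphi+\sigma\big]dW,
\end{align*}
with $\varphi(T)=\gamma$ and $X(\tau)=\xi$. The first equation does not contain $X$. By \eqref{bmoineq}, $\int|\Lambda\sigma|ds\in L^2$. The remaining unbounded coefficients multiply $\varphi$ and $X$ in the drifts. On an interval of length $h$,
$$\Big\|\int|\Lambda||\varphi|ds\Big\|\le\kappa\sqrt h\,\big\||\varphi|_\infty\big\|,$$
and the same bound holds for $qX$. The standard contraction argument therefore solves the two equations, one after the other, on intervals of a fixed small length. So \eqref{FB} is well-posed on every $[\tau,T]$. The other implications are clear.
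\end{proof}

\section{Two Illustrative Examples}

\begin{example}\label{ex1}
Let $n=m=1$, $dX=u\,dW$ and $J=\E[GX(T)^2]$. The map $u\mapsto\int_0^Tu\,dW$ identifies $\cN$ with the compression of multiplication by $G$ to the variables of mean zero. Hence $\ess(\cN)$ is the essential range of $G$. This can be any nonempty compact set although $R=0$, so Theorem \ref{bands}(i) needs its assumption on $D$.

For $\lambda$ in a gap, put $\pi_\lambda(t)=\E_t[(G-\lambda)^{-1}]$. Then $X=\pi_\lambda$ and $Y=1+\lambda\pi_\lambda$ define an extremal for the weight $R=-\lambda$. Therefore
$$V_\lambda=\frac{\pi_\lambda}{1+(\lambda+i)\pi_\lambda},\qquad P_\lambda=\lambda+\frac1{\pi_\lambda}.$$
Take $G=\sgn(W(T)+1)$, and put $a=\E G\in(0,1)$. In the gap $(-1,1)$ we have $\pi_\lambda(t)=(\E_tG+\lambda)/(1-\lambda^2)$. The only eigenvalue in this gap is $-a$, so $\cN$ is invertible.

Nevertheless, \eqref{SRE} has no continuous solution with $R_P^{-1}=P^{-1}$ bounded. Such a solution could not change sign, whereas $P(0)$ is deterministic and $P(T)$ takes both signs. The conjugate points for $\lambda=0$ are the times at which $W=-1$, and with positive probability there are infinitely many. The Maslov index is
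$$\mu(\lambda)={\bf1}_{\{\lambda>-a\}}-{\bf1}_{\{G=1\}},\qquad|\lambda|<1,\quad\lambda\ne-a.$$
It is random, but its increments are not. Taking $n$ copies of this problem shows that the bound $n$ in Theorem \ref{spec}(ii) is attained.
\end{example}

\begin{example}Let $n=m=1$, $dX=u\,ds$ and $J=\E\int_0^T(u^2+QX^2)ds$, where $Q$ is any bounded process. By Theorem \ref{bands}, $\sigma(\cN)$ is a single compact interval containing $1$, however irregular $Q$ may be.

For $Q=-1$, the Riccati equation is $\dot P=1+P^2/(1-\lambda)$ with $P(T)=0$. It has a bounded solution exactly when $\lambda>1$ or $\lambda<1-4T^2/\pi^2$. On deterministic controls the Hessian has the eigenvalues $1-4T^2/((2k-1)\pi)^2$, $k\ge1$, and these are also eigenvalues of $\cN$. Hence
$$\sigma(\cN)=\big[1-4T^2/\pi^2,\,1\big].$$
The deterministic boundary value problem is well-posed whenever $\cos T\ne0$. The stochastic one fails even to be Fredholm for every $T\ge\pi/2$, in agreement with \cite{Y99}.
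\end{example}

\section{Concluding Remarks}

Convexity is not needed for the Riccati approach to Problem (S). A stabilizing solution, possibly with poles, exists exactly when the Hessian is Fredholm. Uniform invertibility at all initial times is what keeps it bounded. The uniformly convex theory of \cite{SXY} remains the analytic input, applied to the least-squares problem in place of the original one.

The results have three limits. First, Theorem \ref{main} is a characterization and not a finite test on the coefficients. When the gain is unbounded, one must verify \eqref{stable} or exhibit a bridge, and we claim no uniqueness outside the stabilizing class. Second, we have not determined whether the continuous spectrum is absolutely continuous. Third, the proofs are written for a single Brownian motion and bounded coefficients. The filtration matters, since for the trivial filtration both Proposition \ref{LS} in its present proof and the conclusion of Corollary \ref{auto} are lost.

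\end{document}
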